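\documentclass[aps,pre,notitlepage]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\renewcommand{\theequation}{\arabic{section}.\arabic{equation}}
\newtheorem{lemma}{Lemma}
\newtheorem*{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\si}{\sigma}
\newcommand{\vp}{\varphi}
\newcommand{\pa}{\partial}
\newcommand{\lan}{\langle}
\newcommand{\ran}{\rangle}

\begin{document}

\title{Statics of a spherical spin glass coupled to two heat baths: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the spherical $p$-spin model in zero field, with fast spins at
temperature $T$ and adiabatically slow couplings at temperature $T_J$.
Allahverdyan, Nieuwenhuizen and Saakian obtained its free energy and static
phase diagram by the replica method. We prove both for every $p\ge2$, every
$n=T/T_J>0$ and every temperature. For $n>1$ the solution follows from
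convexity in the covariance of the disorder. A system with $n$ slightly above
one then supplies trial couplings for all $n<1$, and a single pair of bounds
gives both glassy phases that occur for $p\ge3$. The proof needs no Parisi
formula, cavity method, Kac--Rice formula or random matrix theory. We also find
that one of the original predictions needs a restriction. The jump of the total
entropy at the first-order transition is positive for $p=2$, $n>2$ and for large
$n$, but it is negative for $p\ge3$, $1<n\le2$.
\end{abstract}

\maketitle

\section{Introduction}

When the couplings of a spin glass move slowly under the influence of their own
heat bath, they adapt to the spins. Their steady distribution is weighted by the
$n$th power of the spin partition function, where $n=T/T_J$ is the ratio of the
two temperatures \cite{CPS,DFM}. The number of replicas thus becomes a physical
parameter which can take any positive value.

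Allahverdyan, Nieuwenhuizen and Saakian (ANS) \cite{ANS} studied this situation
for the spherical $p$-spin model \cite{CS}. Their paper has no numbered
theorems. We take as its main result the static solution, that is, the free
energy and the phase diagram. For $n<1$ and $p\ge3$ cooling leads from the
paramagnet to a glass with one step of replica symmetry breaking (1RSB), and then
to a replica symmetric (RS) glass. In the remaining cases only the RS glass
occurs. ANS reach these conclusions by comparing replica saddle points and
selecting among them on physical grounds. A later replica treatment is
Ref.~\cite{PGR}.

The related rigorous results use substantial machinery. For Ising spins, real
moments of the partition function were computed by Talagrand \cite{T07}. For
$n<1$, the arguments of Refs.~\cite{T07,CGKLM} adapt proofs of the Parisi
formula, and Pei \cite{Pei} has a route through the Kac--Rice formula. The
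quenched spherical model ($n=0$) was solved in Refs.~\cite{T06,Chen}. Subag
\cite{S21} rederived the pure case from his TAP representation \cite{S18},
assuming that certain free energies converge. The closest work, and the simplest
approach known to us, is that of Huang and Sellke \cite{HS}. They obtain the
quenched free energy and, for 1RSB models in zero field, the upper deviations of
the ground state. Their proof uses the Kac--Rice formula with random
determinants, two truncated second moments, interpolation up to the 1RSB level
and, for odd $p$, Talagrand's positivity principle. We know of no earlier proof of
the whole two-temperature diagram.

Here we derive the case $n<1$ from the easier case $n>1$. We average several
replicas of a hotter system whose $n$ is slightly above one. The average is a
point of very low energy, and the cost in entropy of the couplings that produce
it is known exactly. Because the Hamiltonian is homogeneous, the same point can
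serve as the center of a state at lower temperatures. A plain second moment gives
the free energy of that state, and the result matches the RS interpolation bound.
The tools are Gaussian integration by parts, Laplace's method, elementary
inequalities, and Gaussian concentration in the form (\ref{maurey}).

Several ingredients are borrowed. The interpolation is Guerra's
\cite{Guerra,T07}. The convexity argument is modeled on the one used in
statistical inference \cite{CMX}, which corresponds to $n=1$. Following a state
in temperature by homogeneity goes back to Kurchan, Parisi and Virasoro
\cite{KPV}, and is central in Ref.~\cite{S21}. Averages of replicas and the bands
around them come from Subag's TAP approach \cite{S18}, and appear in a large
deviation setting in Ref.~\cite{Pei}. Bounding a partition function by the
distance to a set of good couplings is Talagrand's high-temperature argument
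\cite{T03}. The step that we have not met elsewhere is the use of a system with
$n>1$ as the source of trial couplings.

We treat the stable phases of the adiabatic steady state. The dynamics and the
metastable branches discussed by ANS are not considered. The names RS and 1RSB
refer to the form of the free energy. Of the overlap distribution we determine
only the $p$th moment.

Section \ref{sec:model} fixes the model and the notation, and section
\ref{sec:thermo} expresses the thermodynamic functions through the free energy.
Section \ref{sec:stat} contains the proof and ends with the theorem that gives
the phase diagram. A summary follows. Three elementary computations are left to
the appendices.

\section{The model and its steady state}
\label{sec:model}

Fix an integer $p\ge2$. The Hamiltonian of ANS is
\begin{equation}
{\cal H}=\sum_{i_1<\dots<i_p}\Big(J_{i_1\dots i_p}\si_{i_1}\cdots\si_{i_p}
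+\frac{v}{2J_N^2}J_{i_1\dots i_p}^2\Big),\qquad
J_N^2=\frac{p!\,J^2}{2N^{p-1}},\qquad \sum_{i=1}^N\si_i^2=N .
\end{equation}
In the adiabatic steady state the spins have the Gibbs distribution at temperature
$T$ for given couplings, and the couplings have density proportional to
$({\rm Tr}_\si\, e^{-{\cal H}/T})^n$. We take this as the definition of the
model.

Rescale the spins to the unit sphere, with uniform probability measure $d\si$,
and put $J_{i_1\dots i_p}=-J_N\sqrt{T_J/v}\,g_{i_1\dots i_p}$. Then
$-{\cal H}/T=H(\si)-|g|^2/2n$, with $H$ linear in $g$. Let $\gamma$ be the
standard Gaussian law of $g$, and $\E$ its expectation. The couplings have the
law $Z^n\,d\gamma/\E Z^n$, and the free energy per spin, counted from that of the
non-interacting system, is $f=-T\vp_N$, where
\begin{equation}
\vp_N=\frac1{nN}\ln\E Z^n,\qquad Z=\int e^{H(\si)}d\si .
\end{equation}
Adding the terms with repeated indices changes $\vp_N$ by $O(1/N)$ (Appendix A).
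To find its limit we may therefore use the rotation invariant form
\begin{equation}
\label{iso}
H=\sqrt{\mu/p}\;X,\qquad X(\si)=\sqrt N\,g\cdot\si^{\otimes p},\qquad
\mu=\frac{pT_JJ^2}{2vT^2},
\end{equation}
where $g$ now has $N^p$ entries. Its covariance is
$\E H(\si^1)H(\si^2)=N\xi(R)$, with $\xi(r)=\mu r^p/p$ and overlap
$R=\si^1\cdot\si^2$.

We write $\lan\cdot\ran$ for the Gibbs average over independent replicas
$\si^1,\si^2,\dots$, and $\nu(\cdot)=\E[Z^n\lan\cdot\ran]/\E Z^n$ for the steady
state average. Gaussian integration by parts gives two rules. First, let
$Y(\si^1,\dots,\si^k)$ be linear in the disorder, and let
$\Gamma(\tau)=\E[Y(\si^1,\dots,\si^k)H(\tau)]$. Then
\begin{equation}
\label{ibp1}
\nu(Y)=\nu\Big(\sum_{l\le k}\Gamma(\si^l)+(n-k)\Gamma(\si^{k+1})\Big).
\end{equation}
Second, let the covariance of $H$ depend on a parameter $\lambda$, with
derivative $N\zeta(R)$. Put $L=Z/\E Z$ and
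$\zeta_{ll'}=\zeta(\si^l\cdot\si^{l'})$. For a bounded nonrandom function $\phi$
of $k\ge0$ replicas,
\begin{equation}
\label{ibp2}
\pa_\lambda\E\big[L^n\lan\phi\ran\big]=N\,\E\Big[L^n\Big\lan\phi\,\Big\{
\sum_{l<l'\le k}\zeta_{ll'}+(n-k)\sum_{l\le k}\zeta_{l,k+1}
+\binom{n-k}{2}\zeta_{k+1,k+2}\Big\}\Big\ran\Big].
\end{equation}
Both rules hold for real $n$. Indeed, in
$Z^n\lan\phi\ran=Z^{n-k}\int\phi\prod_l e^{H(\si^l)}d\si^l$ a derivative with
respect to the disorder acts either on one of the exponentials or on the power of
$Z$, where it creates a new replica. In (\ref{ibp2}) the terms with two
derivatives on the same replica cancel against the normalization of $L$.

\section{Two-temperature thermodynamics: general relations}
\label{sec:thermo}

Let $D(Q\|P)=Q(\ln dQ/dP)$ be the relative entropy, where $Q(\cdot)$ denotes the
average under $Q$. For the steady law $\nu_g$ of the couplings, differentiation
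of $\vp_N$ and one integration by parts give
\begin{equation}
\label{relent}
D(\nu_g\|\gamma)=n\nu(\ln Z)-\ln\E Z^n=Nn^2\pa_n\vp_N,\qquad
\nu(H)=2N\mu\pa_\mu\vp_N,\qquad \nu(|g|^2)-\E|g|^2=n\nu(H).
\end{equation}
We count energies and entropies from their non-interacting values. The
conditional entropy of the spins is then $\nu(\ln Z-H)$, and the entropy of the
couplings is $\frac n2\nu(H)-D(\nu_g\|\gamma)$. Per spin, the energy and the two
entropies are
\begin{equation}
\label{thermo}
u=-T\mu\pa_\mu\vp_N,\qquad
s_\si=\vp_N+n\pa_n\vp_N-2\mu\pa_\mu\vp_N,\qquad
s_J=n\mu\pa_\mu\vp_N-n^2\pa_n\vp_N .
\end{equation}
The relation $f=u-Ts_\si-T_Js_J$ of ANS follows. These identities hold with or
without repeated indices. Since $\ln\E Z^n$ is convex in $n$ and in $\sqrt\mu$,
they pass to the limit $N\to\infty$ wherever $\lim\vp_N$ is differentiable.

We shall also use the Gibbs variational inequality, which is a case of Jensen's
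inequality:
\begin{equation}
\label{gibbs}
Q(\phi)\le D(Q\|P)+\ln P(e^\phi).
\end{equation}
With $P=\gamma$ and $\phi=n\ln Z$, it turns any trial law of the couplings into a
lower bound on $\vp_N$.

\section{Adiabatic statics}
\label{sec:stat}

We first collect the functions in which the answer is expressed. For $0\le q<1$
put $\Pi_n(q)=(1-q)(1+(n-1)q)$ and
\begin{equation}
I_n(q)=\int_0^q\frac{r\,dr}{\Pi_n(r)},\qquad G_n(q)=\xi(q)-I_n(q).
\end{equation}
The RS expression of ANS for $-f/T$ is
\begin{equation}
\label{psi}
\psi(n,q)=\frac12\big[\xi(1)+(n-1)G_n(q)\big]
=\frac12\Big[\xi(1)+(n-1)\xi(q)+\ln(1-q)+\frac1n\ln\Big(1+\frac{nq}{1-q}\Big)\Big].
\end{equation}
Their 1RSB expression with vanishing lower plateau is $\psi(m,q)$, where $m$ is
the breaking parameter. The nonzero critical points of $G_n$ are the roots in
$(0,1)$ of
\begin{equation}
\label{saddle}
\mu q^{p-2}\Pi_n(q)=1 .
\end{equation}
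In terms of the variable $c=nq/(1-q)>0$, they are described by
\begin{equation}
\label{param}
q=\frac c{n+c},\qquad \mu=M(n,c)\equiv\frac{(n+c)^p}{n^2c^{p-2}(1+c)},\qquad
\xi(q)=\frac{c^2}{n^2p(1+c)} .
\end{equation}
At such a point (\ref{psi}) gives $n^2\pa_n\psi=\Sigma(c)$, where
\begin{equation}
\label{Sigma}
\Sigma(c)=\frac12\Big[\frac{c^2}{p(1+c)}+\frac c{1+c}-\ln(1+c)\Big]
=\frac{c^2}{2(1+c)}\Big[\frac1p-\int_0^1\frac{1-r}{1+cr}\,dr\Big].
\end{equation}
In particular, for $n=1$ it gives $G_1(q)=2\Sigma(c)$. The last integral decreases
from $1/2$ to $0$ as $c$ grows. Let $c_*\ge0$ be the point where it equals $1/p$.
Then $\Sigma(c_*)=0$ and $\Sigma(c)>0$ for $c>c_*$. By Jensen's inequality the
integral is at least $1/(2+2c/3)$, so
\begin{equation}
\label{cstar}
c_*\ge\tfrac32(p-2),\qquad\text{and } c_*=0\text{ for }p=2 .
\end{equation}

\subsection{The interpolation bound}

Let $n\ne1$. For $t,h\ge0$ consider the Hamiltonian
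$\sqrt t\,H(\si)+\sqrt{Nh}\,z\cdot\si$, where $z$ is an independent standard
Gaussian vector that we count among the couplings. Define
\begin{equation}
\label{F}
F(t,h)=\frac{2}{Nn(n-1)}\ln\E L^n,\qquad\text{so that}\qquad
\vp_N=\frac12\big[\xi(1)+(n-1)F(1,0)\big].
\end{equation}
Equation (\ref{ibp2}) with $k=0$ gives
\begin{equation}
\label{dF}
\pa_tF=\nu(\xi(R)),\qquad \pa_hF=\nu(R).
\end{equation}
Both derivatives are nonnegative, because
$\lan R^j\ran=|\lan\si^{\otimes j}\ran|^2$. Hence $F\ge0$. At $t=0$ Laplace's
method gives (Appendix B)
\begin{equation}
\label{linear}
\lim_{N\to\infty}F\big(0,I_n'(q)\big)=qI_n'(q)-I_n(q),\qquad 0\le q<1 .
\end{equation}

\begin{lemma}
\label{guerra}
If $n\neq1$ and $q\ge(p-2)/(p-1)$ is a root of (\ref{saddle}), then
$\liminf F(1,0)\ge G_n(q)$.
\end{lemma}

\begin{proof}
The function $r^p$ lies above its tangent at $q$ on all of $[-1,1]$. For even $p$
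this is convexity. For odd $p$ the function is convex on $[0,1]$ and concave on
$[-1,0]$, so only $r=-1$ needs checking. There the claim reads
$q^{p-1}(p+(p-1)q)\ge1$, and the left side is at least
$2(p-1)(1-\frac1{p-1})^{p-1}\ge(p-1)/2\ge1$. With $h=\xi'(q)=I_n'(q)$ we therefore
have
\[
\frac{d}{dt}F\big(t,(1-t)h\big)=\nu\big(\xi(R)-hR\big)\ge\xi(q)-hq .
\]
Integrate over $0\le t\le1$ and use (\ref{linear}).
\end{proof}

By (\ref{F}), this bounds $\vp_N$ from below for $n>1$ and from above for $n<1$.

\subsection{Replica symmetric solution for $n>1$}
\label{sec:rs}

For $n>1$ the left side of (\ref{saddle}) is strictly log-concave, increases up
to $q=(p-2)/(p-1)$, and vanishes at $q=1$. So $G_n$, which starts from
$G_n(0)=0$, increases on at most one interval and decreases elsewhere. If
$\max G_n>0$, the maximizer is consequently unique. It is the largest root of
(\ref{saddle}), it is at least $(p-2)/(p-1)$, and it is the only root with
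$G_n>0$.

\begin{lemma}
\label{rs}
For $n>1$ we have $\vp_N\to\max_q\psi(n,q)$. If the maximizer $q$ is unique, there
are fields $h_N\to0$ such that $\nu((R-q)^2)\to0$ at $(t,h)=(1,h_N)$.
\end{lemma}

\begin{proof}
Lemma \ref{guerra} and $F\ge0$ give $\liminf F(1,0)\ge\max G_n$.

For the opposite bound, differentiate $F$ twice along any line in the $(t,h)$
plane. The first derivative is $\nu(\zeta_{12})$, where $\zeta(r)$ is a linear
combination of $\xi(r)$ and $r$. Let $V_2$, $V_1$, $V_0$ be the covariances under
$\nu$ of $\zeta_{12}$ with $\zeta_{12}$, $\zeta_{13}$, $\zeta_{34}$, respectively.
Equation (\ref{ibp2}) with $k=2$ and $\phi=\zeta_{12}-\nu(\zeta_{12})$ gives
\begin{equation}
\frac{F''}{N}=V_2+2(n-2)V_1+\binom{n-2}2V_0
=(V_2-2V_1+V_0)+2(n-1)(V_1-V_0)+\binom n2V_0 .
\end{equation}
The three quantities in the last expression are nonnegative. Namely,
$V_2-2V_1+V_0=\frac14\nu((\zeta_{12}-\zeta_{23}+\zeta_{34}-\zeta_{41})^2)$, the
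difference $V_1-V_0$ is the mean thermal variance of
$\si\mapsto\lan\zeta(\si\cdot\si^2)\ran$, and $V_0$ is the variance of
$\lan\zeta_{12}\ran$. With weights $1,2,1$ they add up to $V_2$. Hence
\begin{equation}
\label{convex}
F''\ge\kappa NV_2,\qquad \kappa=\min\{1,(n-1)/2\}>0 .
\end{equation}
In particular $F$ is convex.

Since $0\le\pa_hF\le1$, there is $h_N\in(0,N^{-1/2})$ with
$\pa_h^2F(1,h_N)\le N^{1/2}$. By (\ref{convex}), the variance of $R$ at $(1,h_N)$
tends to zero. The tangent plane at this point lies below $F$, so for all
$h\ge0$
\[
F(1,0)\le F(1,h_N)\le F(0,h)+\nu(\xi(R))-(h-h_N)\nu(R).
\]
Take any subsequence along which $\nu(R)$ has a limit $\bar q\in[0,1]$, and choose
$h=I_n'(r)$ with $0\le r\le\bar q$, $r<1$. Along this subsequence (\ref{linear})
gives
\[
0\le\limsup F(1,0)\le\xi(\bar q)-I_n(r)-(\bar q-r)I_n'(r)\le\xi(\bar q)-I_n(r).
\]
As $I_n(r)\to\infty$ for $r\to1$, we must have $\bar q<1$. The choice $r=\bar q$
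now gives $\limsup F(1,0)\le G_n(\bar q)$. Thus every limit point $\bar q$
maximizes $G_n$, and both claims follow.
\end{proof}

\subsection{The glassy phases for $n<1$}

\subsubsection{Trial couplings from a hotter system}

\begin{lemma}
\label{deep}
Let $c>c_*$, $\epsilon>0$ and $E(c)=(c+p)/\sqrt{p(1+c)}$. For each $N$ there is a
joint law $Q$ of the couplings $g$ and a unit vector $x$, with $g$-marginal $Q_g$,
such that
\begin{equation}
\label{trial}
\limsup\frac{D(Q_g\|\gamma)}N\le\Sigma(c),\qquad
\lim\frac{Q(X(x))}N\ge E(c)-\epsilon,\qquad
D(Q\|\gamma\otimes dx)=O(N).
\end{equation}
\end{lemma}

\begin{proof}
In this proof all symbols refer to an auxiliary system with replica number $a>1$
and $\mu=M(a,c)$. Then $q=c/(a+c)$ is a root of (\ref{saddle}), and
$G_a(q)\to2\Sigma(c)>0$ as $a\to1$. Fix $a$ so close to one that $G_a(q)>0$. Then
$q$ is the unique maximizer of $G_a$. Switch on the field $h_N$ of Lemma \ref{rs},
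draw $(g,z,\si^1,\dots,\si^k)$ from $\nu$, and let $Q$ be the law of $(g,x)$, where
\[
x=\frac{\si^1+\dots+\si^k}{|\si^1+\dots+\si^k|}.
\]

For every $n>1$ the field changes $\vp_N$ by $O(h_N)$, so the limit of $\vp_N$ is
still $\max_r\psi(n,r)$. The maximizer at $n=a$ is unique, so this function of $n$
is differentiable at $a$, with derivative $\pa_n\psi(a,q)=\Sigma(c)/a^2$. By
(\ref{relent}) and convexity in $n$, the relative entropy of $(g,z)$ is
$N\Sigma(c)+o(N)$. Including the replicas adds $k\,\nu(H(\si^1)-\ln Z)$, where $H$
now contains the field. This term is $O(N)$, because $\nu(H)=O(N)$ by
(\ref{ibp1}) and $a\nu(\ln Z)\ge\ln\E Z^a\ge0$ by (\ref{relent}). Relative entropy
does not increase under a map, so the first and third claims follow.

All overlaps of distinct replicas tend to $q$ in probability. With
$\rho=q+(1-q)/k$, it follows that $x\cdot\si^l\to\sqrt\rho$ for $l\le k$ and
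$x\cdot\si^{k+1}\to q/\sqrt\rho$. Equation (\ref{ibp1}) for $Y=X(x)$ gives
\[
\lim_{N\to\infty}\frac{Q(X(x))}N
=\sqrt{\mu/p}\;\rho^{-p/2}\big[k\rho^p+(a-k)q^p\big].
\]
As $k\to\infty$ this tends to $\sqrt{\xi(q)}\,[a+p(1-q)/q]$, which equals $E(c)$ by
(\ref{param}). A large fixed $k$ gives the second claim.
\end{proof}

\subsubsection{The state around the trial point}

We return to an arbitrary $\mu$. For $0<q<1$ put
\begin{equation}
\omega_j=\frac\mu p\binom pj q^{p-j}(1-q)^j,\qquad
\omega=\sum_{j\ge2}\omega_j=\xi(1)-\xi(q)-(1-q)\xi'(q).
\end{equation}
We need Gaussian concentration in Maurey's form \cite{Maurey}: for every closed
set $A$ with $\gamma(A)>0$,
\begin{equation}
\label{maurey}
\E\exp\big({\rm dist}(g,A)^2/4\big)\le1/\gamma(A).
\end{equation}

\begin{lemma}
\label{band}
If $\omega<1/2$ and $Q$ satisfies (\ref{trial}), then
\[
\liminf\frac{Q(\ln Z)}N\ge\sqrt{\xi(q)}\,\big(E(c)-\epsilon\big)
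+\frac12\big[\ln(1-q)+\omega\big].
\]
\end{lemma}

\begin{proof}
Fix $x$ and write $\si=rx+\sqrt{1-r^2}\,\tau$, with $\tau$ a unit vector orthogonal
to $x$. Expanding the tensor power gives
\[
g\cdot\si^{\otimes p}=\sum_{j=0}^p\binom pj^{1/2}r^{p-j}(1-r^2)^{j/2}\,
g_j\cdot\tau^{\otimes j}.
\]
The entries of the tensors $g_j$ are coordinates of $g$ along orthonormal
directions. They are thus independent standard Gaussians under $\gamma$, and
$\sqrt Ng_0=X(x)$. Under $d\si$ the vector $\tau$ is uniform and independent of
$r$, and the band $\sqrt q\le r\le\sqrt q+1/N$ has measure $(1-q)^{N/2}e^{o(N)}$.
Restrict $Z$ to this band and apply Jensen's inequality to the average over $r$:
\begin{equation}
\label{restrict}
\ln Z\ge\frac N2\ln(1-q)-o(N)+b_0X(x)
+\ln\int\exp\Big(\sqrt N\sum_{j\ge1}b_j\,g_j\cdot\tau^{\otimes j}\Big)d\tau .
\end{equation}
Here $b_j\to\sqrt{\omega_j}$. Neither the $b_j$ nor the error term depend on $g$
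or $x$.

Let $W(g)$ be the last integral with the term $j=1$ omitted, divided by its mean
$e^{N\omega/2+o(N)}$. Let $\lan\cdot\ran_g$ be the corresponding Gibbs average, and
$R=\tau^1\cdot\tau^2$. For fixed $\theta\in(\omega,1/2)$ and large $N$,
\[
\E\big[W^2\lan1+NR^2\ran_g\big]\le\iint(1+NR^2)\,e^{\theta NR^2}d\tau^1d\tau^2\le C ,
\]
with $C$ independent of $N$. The last step holds because, for uniform
$\tau^1,\tau^2$, the even moments of $\sqrt{N-1}\,R$ are at most those of a
standard Gaussian. The Paley--Zygmund inequality gives
$\gamma(W\ge\frac12)\ge1/(4C)$. Markov's inequality gives
$\gamma(W^2N\lan R^2\ran_g>16C^2)\le1/(16C)$. For large $N$ the closed set
\[
A_x=\big\{g:\ W(g)\ge\tfrac12,\ \ \lan R^2\ran_g\le64C^2/N,\ \ |g_1|\le2\sqrt N\big\}
\]
therefore has $\gamma(A_x)\ge1/(8C)$.

Now let $g$ be arbitrary. Let $g'$ be a nearest point of $A_x$, and
$\delta=|g-g'|$. Then $|g_1|\le2\sqrt N+\delta$, and for $j\ge1$ we have
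$|\lan\tau^{\otimes j}\ran_{g'}|=\lan R^j\ran_{g'}^{1/2}=O(N^{-1/4})$. By Jensen's
inequality for $\lan\cdot\ran_{g'}$, the last term of (\ref{restrict}) is at least
\begin{align*}
&\frac{N\omega}2-o(N)+\ln W(g')+\sqrt N\Big[b_1g_1\cdot\lan\tau\ran_{g'}
+\sum_{j\ge2}b_j(g_j-g_j')\cdot\lan\tau^{\otimes j}\ran_{g'}\Big]\\
&\qquad\ge\frac{N\omega}2-o(N)-O(N^{1/4})\,\big(\sqrt N+\delta\big).
\end{align*}
This holds for every pair $(g,x)$, so it can be averaged over $Q$. By
(\ref{gibbs}) and (\ref{maurey}),
\[
Q(\delta^2)/4\le D(Q\|\gamma\otimes dx)+\ln(8C)=O(N).
\]
The last error term thus has mean $O(N^{3/4})$, and the lemma follows.
\end{proof}

\subsubsection{Matching of the bounds}

Apply (\ref{gibbs}) with the trial law $Q_g$ and $\phi=n\ln Z$, and let
$\epsilon\to0$. Whenever $\omega<1/2$, Lemmas \ref{deep} and \ref{band} give
\begin{equation}
\label{lower}
\liminf\vp_N\ge\sqrt{\xi(q)}\,E(c)+\frac12\big[\ln(1-q)+\omega\big]-\frac{\Sigma(c)}n .
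\end{equation}
This holds for $c>c_*$, and by continuity for $c=c_*$.

Suppose now that
\begin{equation}
\label{choice}
n\le m<1,\qquad c\ge c_*,\quad c>0,\qquad \mu=M(m,c),\qquad q=\frac c{m+c}.
\end{equation}
Then $2\omega_2=(p-1)/(1+c)$, and by (\ref{cstar})
\[
\frac{\omega_{j+1}}{\omega_j}=\frac{(p-j)m}{(j+1)c}\le\frac29\qquad(2\le j<p).
\]
So $2\omega$ equals $1/(1+c)$ for $p=2$, is at most $\frac45\cdot\frac{11}9$ for
$p=3$, and is at most $\frac34\cdot\frac97$ for $p\ge4$. In every case
$\omega<1/2$. Moreover (\ref{param}) gives
\[
(1-q)\xi'(q)=\frac{c}{m(1+c)},\qquad \sqrt{\xi(q)}\,E(c)=m\xi(q)+\frac{c}{m(1+c)} .
\]
Substituting these in (\ref{lower}) yields the first inequality in
\begin{equation}
\label{two}
\psi(m,q)-\Big(\frac1n-\frac1m\Big)\Sigma(c)\ \le\ \liminf\vp_N\ \le\
\limsup\vp_N\ \le\ \psi(m,q).
\end{equation}
For the last inequality, note that $\vp_N$ increases with $n$ by H\"older's
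inequality, and use Lemma \ref{guerra} with replica number $m$. That lemma applies
because $q/(1-q)=c/m\ge p-2$.

The two sides of (\ref{two}) agree if $m=n$, and also if $c=c_*$. These two
possibilities are the two glassy phases.

\subsection{The static phase diagram}

Define
\begin{equation}
\label{mun}
\mu_n=M(n,c_*)\quad(n\le1),\qquad\qquad
\mu_n=\inf_{0<q<1}\frac{pI_n(q)}{q^p}\quad(n>1),
\end{equation}
where $M(n,0)=1$ for $p=2$. The two definitions agree at $n=1$. For $p=2$ both give
$1$. For $p\ge3$ the infimum is attained at a point with $G_1=G_1'=0$, where
$\Sigma(c)=0$. Below, $\Delta$ denotes the value of a quantity in the glass minus
its value in the paramagnet, at the transition.

\begin{theorem}
For every integer $p\ge2$ and all $n,\mu>0$, the limit $\vp=\lim\vp_N$ exists and is
continuous in $\mu$. It is given as follows.
\begin{enumerate}
\item[(a)] Paramagnet. If $\mu\le\mu_{\max(n,1)}$, then $\vp=\mu/2p$.
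\item[(b)] 1RSB glass. If $n<1$, $p\ge3$ and $\mu_1<\mu\le\mu_n$, then
$\vp=\psi(m,q)$. Here $m$ is the unique solution of $M(m,c_*)=\mu$ in $[n,1)$, and
$q=c_*/(m+c_*)$.
\item[(c)] RS glass. If $\mu>\mu_n$, then $\vp=\psi(n,q)$, where $q$ is the largest
root of (\ref{saddle}).
\end{enumerate}
The energy and both entropies are continuous across the transitions if $n\le1$, or
if $p=2$ and $n\le2$. In all other cases the transition has positive latent heat,
and $\Delta s_\si<0<\Delta s_J$. The total jump $\Delta s=\Delta s_\si+\Delta s_J$ is
positive for $p=2$, $n>2$. For each $p\ge3$ it is positive when $n$ is large enough,
and negative when $1<n\le2$.
\end{theorem}

For the choice $v=T_J$ of ANS we have $T=J\sqrt{p/2\mu}$. Then $\mu_1$ gives their
temperature $T_{2,rsb}$, while $\mu_n$ gives $T_{3,rs}$ for $n<1$ and $T_{2,rs}$ for
$n>1$. We now complete the proof.

\subsubsection{The case $n\le1$}

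For $m\le1$ and $c>p-2$,
\[
\pa_m\ln M=\frac{(p-2)m-2c}{m(m+c)}<0,\qquad
\pa_c\ln M=\frac p{m+c}-\frac{p-2}c-\frac1{1+c}\ge\frac{c-(p-2)}{c(1+c)}>0,
\]
and $M\to\infty$ as $c\to\infty$. Let $n<1$. In case (b) we can therefore satisfy
(\ref{choice}) with $c=c_*$ and a unique $m$. In case (c) we can satisfy it with
$m=n$ and a unique $c>c_*$, which gives the largest root. Both formulas now follow
from (\ref{two}).

As $\mu$ decreases to $\mu_1$ we have $m\to1$ if $p\ge3$, and $q\to0$ if $p=2$. In
either case $\vp-\mu/2p\to0$. Since $F(1,0)$ is nonnegative and increasing in $\mu$,
it tends to zero for all $\mu\le\mu_1$. This proves (a). For $n=1$ we have
$\vp_N=\mu/2p=\psi(1,q)$ exactly.

The function $\psi$ is stationary in $q$, and in phase (b) it is also stationary in
$m$. Hence
\begin{equation}
\label{derivs}
\pa_\mu\vp=\frac{1+(m-1)q^p}{2p},\qquad \pa_n\vp=\frac{\Sigma(c)}{n^2},
\end{equation}
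where $q=c=0$ in (a), $c=c_*$ in (b), and $m=n$ in (c). For $n\le1$ both derivatives
are continuous across the transition lines. By (\ref{thermo}), so are $u$, $s_\si$
and $s_J$, although for $p\ge3$ the parameter $q$ jumps to $c_*/(1+c_*)$ at $\mu_1$.

Equation (\ref{derivs}) also shows how the phases differ for $n<1$. The relative
entropy per spin of the couplings, $\Sigma(c)$, is positive only in the RS glass.
In the model (\ref{iso}), the moment $\nu(R^p)$ tends to $0$,
$\frac{1-m}{1-n}q^p$ and $q^p$ in (a), (b) and (c), by (\ref{dF}). These values
agree with the overlap weights of ANS.

\subsubsection{The case $n>1$}

By (\ref{mun}), $\max G_n>0$ exactly when $\mu>\mu_n$. So (a) and (c) follow from
section \ref{sec:rs}, and (\ref{derivs}) holds in both phases.

If $p=2$ and $n\le2$, then $\Pi_n$ decreases from $1$. Hence $\mu_n=1$, the root $q$
grows continuously from zero, and there are no jumps. In the other cases the
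infimum in (\ref{mun}) is attained at some $q\in(0,1)$. Indeed, the ratio always
diverges at $q=1$. At $q=0$ it diverges if $p\ge3$, and it starts by decreasing if
$p=2$, $n>2$. At $\mu=\mu_n$ this $q$ maximizes $G_n$, so it is the largest root of
(\ref{saddle}). The order parameter therefore jumps, and the latent heat is
\begin{equation}
\label{latent}
-\Delta u=\frac T2\,(n-1)\,\xi(q)>0 .
\end{equation}
The signs of the entropy jumps are found in Appendix C, which ends the proof.

\section{Summary}

We have proved the static free energy and phase diagram of ANS for all $p\ge2$ and
$n>0$. For $n>1$ the inequality (\ref{convex}) provides both convexity and
concentration of the overlap in a vanishing field. For $n<1$ the couplings of a
hotter system with $n>1$ form an asymptotically optimal trial law, and they lead to
the bounds (\ref{two}). The gap between these bounds is $(1/n-1/m)\Sigma(c)$. Its
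first factor vanishes in the RS glass and its second in the 1RSB glass. No rule for
choosing among replica saddle points is required.

The positive jump of the total entropy, which ANS identified as a two-temperature
effect, does occur. For $p\ge3$, however, it holds on only a part of the
first-order line.

\section*{Appendix A}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

Here we show that repeated indices do not affect the free energy. Split (\ref{iso})
as $H=H_0+Y$, where $H_0$ contains the terms with distinct indices. Then $H_0$ has
the law of the original spin Hamiltonian, and $Y$ is independent of it, with
$\E Y(\si)^2\le N\xi(1)\binom p2\sum_i\si_i^4$. Let $Z_0$ be the partition function of
$H_0$. Since $Z^n=e^{n\ln Z}$ is convex in $Y$, Jensen's inequality gives both bounds
in
\[
0\ge\ln\frac{\E Z_0^n}{\E Z^n}=\ln\nu\big(\lan e^{-Y}\ran^n\big)\ge-n\,\nu(Y).
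\]
By rotation invariance each replica is uniform under $\nu$, so
$\nu(\sum_i\si_i^4)=3/(N+2)$. Equation (\ref{ibp1}) with $k=1$ and the
Cauchy--Schwarz inequality then give $\nu(Y)=O(1)$.

\section*{Appendix B}
\setcounter{equation}{0}
\renewcommand{\theequation}{B.\arabic{equation}}

Here we derive (\ref{linear}). The case $q=0$ is trivial, so let $h=I_n'(q)>0$. Put
$\lambda=|z|/\sqrt N$, and let $\sqrt r$ be the component of $\si$ along $z$.
Laplace's method, applied first to the spins and then to $\lambda$, gives
\[
\lim\frac1N\ln\E Z^n=\max_{\lambda>0,\ 0\le r<1}
\Big[n\lambda\sqrt{hr}+\frac n2\ln(1-r)+\ln\lambda-\frac{\lambda^2-1}2\Big].
\]
Large $\lambda$ do not contribute, since $Z\le e^{N\lambda\sqrt h}$. The maximum is
attained in the interior. With $w=\lambda\sqrt{hr}$, the stationarity conditions are
$w=r/(1-r)$ and $\lambda^2=1+nw$. They imply $h=I_n'(r)$, and so $r=q$, because
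$I_n''(r)=(1+(n-1)r^2)/\Pi_n(r)^2>0$. The maximum equals
$\frac n2[w-(n-1)I_n(q)]$. Finally $\ln\E Z=Nh/2$ and $w-h=(n-1)hq$, which gives
(\ref{linear}).

\section*{Appendix C}
\setcounter{equation}{0}
\renewcommand{\theequation}{C.\arabic{equation}}

Here we find the entropy jumps on the first-order line $n>1$. On this line $q>0$
satisfies both (\ref{saddle}) and $\xi(q)=I_n(q)$. Put $y=(n-1)q$ and
\[
K=\ln(1+y)-\frac y{1+y}>0,\qquad
\ell=(n-1)I_n(q)=-\frac{n-1}n\ln(1-q)-\frac1n\ln(1+y)>0 .
\]
Equations (\ref{thermo}) and (\ref{derivs}) give
$2\Delta s_J=\ln(1+c)-c/(1+c)-n\xi(q)$, where $1+c=(1+y)/(1-q)$. Since $f$ is
continuous, $\Delta s_\si=\Delta u/T-\Delta s_J/n$. With (\ref{latent}) we obtain
\begin{equation}
2\Delta s_J=\frac{nK}{n-1}>0,\qquad 2\Delta s_\si=-\ell-\frac K{n-1}<0,
\end{equation}
\begin{equation}
\label{ds}
2\Delta s=K-\ell=(n-1)\int_0^qr(1-r)\frac{\Pi_n'(r)}{\Pi_n(r)^2}\,dr .
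\end{equation}
The last equality is checked by differentiating in $q$. Note that
$\Pi_n'(r)=n-2-2(n-1)r$.

For $p\ge3$ and $1<n\le2$ we have $\Pi_n'<0$ on $(0,1)$, so $\Delta s<0$. This is the
range in which we contradict the sign stated by ANS. Their own expressions for
$s_\si$ and $s_J$ also lead to (\ref{ds}).

For $p=2$ and $n>2$ the two conditions on $q$ give $I_n(q)=q^2/(2\Pi_n(q))$. After an
integration by parts this reads $\int_0^qr^2\,\Pi_n'\Pi_n^{-2}\,dr=0$. The integrand
changes sign once, from positive to negative. In (\ref{ds}) it is multiplied by the
strictly decreasing function $(1-r)/r$, so $\Delta s>0$.

For $p\ge3$ and $n\ge3$ we have $q\ge(p-2)/(p-1)\ge1/2$, and so $y\ge1$. Then
(\ref{saddle}) gives
\[
\frac{q}{2p(1-q)}\le\frac{qy}{p(1-q)(1+y)}=\ell\le-\ln(1-q).
\]
Thus $q$ stays away from $1$ and $\ell$ stays bounded as $n\to\infty$, while
$K\to\infty$. Hence $\Delta s>0$ for large $n$.

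\end{document}
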